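# Global Vibrational Control of Oscillator Networks: Realizable Dynamics and Almost Global Cluster Synchronization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vibrational control modulates network connections with periodic, zero-mean, open-loop signals, and has been proposed as a mechanism of deep brain stimulation. Its known guarantees for Kuramoto networks are local. We develop a global theory for vibrations of unrestricted amplitude and waveform, which may differ between the two directions of a connection. First, we determine all smooth dynamics that a connected network of at least three oscillators can be made to follow, with arbitrary accuracy over finite horizons. If the natural frequencies are not all equal, every vector field depending only on phase differences can be realized. If they are equal, the only further obstructions are reflection symmetry and the divergence at states where all phases agree or are opposite. Second, for connected clusters of at least three nodes, we prove that an invariant synchronization manifold that can be exponentially stabilized by intra-cluster vibrations can also be stabilized from almost every initial state. Third, for such clusters, one vibration designed from parameter bounds alone brings almost every trajectory within a given distance of any prescribed intra-cluster patterns, up to mirror images.

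## I. Introduction

Neural populations synchronize in clusters, and several disorders come with abnormal patterns of synchrony. Deep brain stimulation (DBS) treats some of these disorders with a high-frequency signal that, in its conventional form, uses no measurement [1]. Qin, Bassett, and Pasqualetti [2] proposed to understand DBS as *vibrational control* of the connections of a Kuramoto network. They showed that zero-mean vibrations can make a desired cluster pattern locally stable.

Stimulation, however, begins when the network is far from the desired pattern. Kuramoto networks often have several attractors [3], and stabilizing one of them does not release a trajectory from another. The hypothesis of [2] therefore raises two questions that linearization cannot answer. Can a signal that ignores the state, and leaves every mean weight unchanged, remove all competing attractors? More generally, which nonlinear dynamics can such a signal produce? We answer both in the model of [2], allowing general periodic waveforms and assuming clusters of at least three nodes.

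**Related work.** Meerkov proved that a nonderogatory linear system is vibrationally stabilizable exactly when its trace is negative [4]. Nonlinear extensions treat stability near an equilibrium [5], [6]. For Kuramoto networks, [2] and [7] give sufficient conditions for local vibrational stabilization, and [8] gives sufficient conditions for functionally rewiring a linear network. Local stability without control is studied in [9], and pattern assignment through lasting changes of the parameters in [10].

The generation of Lie brackets by oscillatory inputs is classical [11], [12], as is the enlargement of a control system by closure operations [13]. The result closest to our first theorem is that of Agrachev and Sarychev [14], who approximate diffeomorphisms of a torus using finitely many trigonometric vector fields. Their inputs include all translations and have no constraint on the mean. Here the control fields are dictated by the network, share a symmetry, and have common zeros, and the inputs must have zero mean.

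**Paper contribution.** We obtain three results.

1. For a connected network of at least three nodes, we characterize the realizable dynamics (Theorem 1). The proof rests on an exact computation of the Lie algebra generated by the connections.
2. For connected clusters of at least three nodes, we impose arbitrary intra-cluster patterns, approximately and up to mirror images, from almost every initial state (Theorem 2). Only bounds on the weights and frequencies are needed.
3. For such clusters and an invariant synchronization manifold, we prove that local and almost global exponential stabilizability by intra-cluster vibrations are equivalent, with arbitrarily small loss of rate (Theorem 3).

We do not bound the amplitudes that these results require.

**Notation.** Let $\mathbb T^n=(\mathbb R/2\pi\mathbb Z)^n$. The vectors $e_i$ form the standard basis, and $\mathbf 1=\sum_i e_i$. The $C^\ell$ norm is $\|\cdot\|_\ell$, the flow of a vector field $Y$ is $e^{tY}$, and $[X,Y]=DY\,X-DX\,Y$. "Almost every" refers to Lebesgue measure.

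## II. Problem Formulation and Preliminary

### A. Problem formulation

Let $\mathcal G=(\mathcal V,\mathcal E)$ be an undirected graph with $n$ nodes. We study the model of [2],

$$\dot\theta_i=\omega_i+\sum_{j=1}^n\big(a_{ij}+u_{ij}(t)\big)\sin(\theta_j-\theta_i),\tag{1}$$

where $a_{ij}$ and $u_{ij}$ vanish unless $\{i,j\}\in\mathcal E$. The weights may be any real numbers. Define

$$X_{ij}=\sin(\theta_j-\theta_i)\,e_i,\qquad f_0=\sum_{i,j}a_{ij}X_{ij},\qquad f=\omega+f_0 .$$

Then (1) reads $\dot\theta=f+\sum u_{ij}X_{ij}$. We write $\Phi_t$ for its solution map from time $0$ to time $t$.

A *vibration* is a bounded, piecewise continuous, periodic input in which each $u_{ij}$ has zero mean. As in [2], $u_{ij}$ and $u_{ji}$ can be chosen independently.

**Definition 1** (*Realizable dynamics*). A smooth vector field $Z$ on $\mathbb T^n$ is *realizable* if, for all $T,\varepsilon>0$ and $\ell\ge1$, some $T$-periodic vibration gives

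$$\sup_{0\le t\le T}\|\Phi_t-e^{tZ}\|_0<\varepsilon,\qquad \|\Phi_T-e^{TZ}\|_\ell<\varepsilon .\qquad\triangle$$

Thus one input must reproduce the trajectories of $Z$ from all initial states at once.

For cluster synchronization, fix a partition $\mathcal C_1,\dots,\mathcal C_r$ of $\mathcal V$, with $n_k=|\mathcal C_k|$.

**Assumption 1** (*Clusters*). Each $\mathcal C_k$ induces a connected subgraph, and $n_k\ge3$. $\triangle$

Choose a rooted spanning tree in each cluster. Let $x^{(k)}\in\mathbb T^{n_k-1}$ collect the phase differences along the $k$th tree, let $x=(x^{(1)},\dots,x^{(r)})$, and let $y\in\mathbb T^r$ collect the phases of the roots. Then $(x,y)$ are coordinates on $\mathbb T^n$, and the cluster synchronization manifold is $\mathcal M=\{x=0\}$.

**Assumption 2** (*Invariance*). If $i$ and $j$ lie in the same cluster, then $\omega_i=\omega_j$, and $\sum_{p\in\mathcal C_k}(a_{ip}-a_{jp})=0$ for every other cluster $\mathcal C_k$. $\triangle$

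This is the standing assumption of [2], and we need it only for Theorem 3. Under it, vibrations on intra-cluster edges keep $\mathcal M$ invariant and do not change the motion on $\mathcal M$.

**Definition 2** (*Stability*). The manifold $\mathcal M$ is *exponentially stable with rate* $\lambda>0$ if there are $c,\rho>0$ such that $|x(t)|\le ce^{-\lambda t}|x(0)|$ for all $t\geq0$, all $|x(0)|\le\rho$, and all $y(0)$. It is *almost globally exponentially stable* if, in addition, $x(t)\to0$ for almost every $\theta(0)\in\mathbb T^n$. $\triangle$

### B. Preliminary

Let $\mathcal X$ be the space of smooth vector fields that depend only on phase differences, that is, $Y(\theta+c\mathbf 1)=Y(\theta)$ for all $c$. We give it the $C^\infty$ topology. A field is *odd* if $Y(-\theta)=-Y(\theta)$.

A state is *binary* if all its phase differences are $0$ or $\pi$. For a binary state, $-\theta$ is a common rotation of $\theta$, so every odd field in $\mathcal X$ vanishes there. Define

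$$\mathcal H=\{Y\in\mathcal X:\ Y\text{ is odd, and }\operatorname{div}Y=0\text{ at every binary state}\}.$$

The next definition describes the motions that zero-mean inputs can produce almost instantly.

**Definition 3** (*Free vector fields*). Fix a set of edges and a bounded set $\mathcal P$ of parameters $(\omega,[a_{ij}])$. A *burst* is a piecewise constant input on these edges, defined on an interval $[0,\tau]$, each component of which has integral zero.

A diffeomorphism $G$ is *$\rho$-attainable* if, for all $\ell$ and $\varepsilon>0$, there is a burst such that, for all parameters in $\mathcal P$,

$$\tau<\varepsilon,\qquad\|\Phi_\tau-G\|_\ell<\varepsilon,\qquad\sup_{t\le\tau}\|\Phi_t-\mathrm{id}\|_0<\rho+\varepsilon .$$

We call $\varepsilon$ the *accuracy* of the burst. A field $Y$ is *free* if $e^{tY}$ is $|t|\,\|Y\|_0$-attainable for every $t\in\mathbb R$. $\triangle$

## III. Vibrational Control: Realizable Dynamics

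In this section $\mathcal G$ is connected and $n\ge3$. Fix a spanning tree. Let $\mathfrak g$ be the Lie algebra generated by the fields $X_{ij}$ and $X_{ji}$ of its edges, and let $\mathfrak g'=[\mathfrak g,\mathfrak g]$.

**Lemma 1** (*Lie algebra of the connections*). The algebra $\mathfrak g'$ consists exactly of the trigonometric polynomial fields in $\mathcal H$. It is dense in $\mathcal H$.

Appendix A contains the proof. In particular, $\mathfrak g'$ does not depend on the tree. Brackets are compatible with the zero-mean constraint because every pulse in a commutator is later reversed.

**Lemma 2** (*Brackets are free*). For any set of edges and any bounded $\mathcal P$, the free fields form a closed Lie algebra. It contains all iterated brackets, of length at least two, of the fields $X_{ij}$ of these edges.

The proof is given in Appendix B. By Lemmas 1 and 2, every field in $\mathcal H$ is free. The fields $X_{ij}$ alone cannot break the reflection symmetry, but any difference between natural frequencies can be exploited to do so.

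**Lemma 3** (*Effect of heterogeneity*). Suppose that all edges of $\mathcal G$ may vibrate, that $\mathcal P$ is a single point, and that the $\omega_i$ are not all equal. Then every field in $\mathcal X$ is free.

**Theorem 1** (*Characterization of realizable dynamics*). Let $\mathcal G$ be connected with $n\ge3$, and allow vibrations on all its edges.

(i) If the natural frequencies are not all equal, then $Z$ is realizable if and only if $Z\in\mathcal X$.

(ii) If they are all equal, then $Z$ is realizable if and only if $Z-f\in\mathcal H$.

In both cases, the fields in $f+\mathcal H$ can be realized using only the edges of one spanning tree.

Lemma 3 and Theorem 1 are proved in Appendix C. In case (i), open-loop vibrations can imitate every smooth feedback of the phase differences, including feedback between nodes that are not adjacent. Case (ii) is a global counterpart of the trace obstruction in [4]. There is one conserved trace at each binary state, and symmetry is the only other constraint.

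**Example 1** (*Functional rewiring*). Let $Z$ be a Kuramoto network with the same frequencies as (1) and weights $b_{ij}$ on an arbitrary graph with the same nodes. If the frequencies are not all equal, $Z$ is always realizable.

Suppose they are equal. At a binary state, put $\sigma_i=\cos(\theta_i-\theta_1)\in\{\pm1\}$. Then

$$\operatorname{div}(Z-f)=-\sum_{i<j}(b_{ij}+b_{ji}-a_{ij}-a_{ji})\,\sigma_i\sigma_j .$$

The functions $\sigma_i\sigma_j$, $i<j$, are linearly independent. Hence $Z$ is realizable exactly when $b_{ij}+b_{ji}=a_{ij}+a_{ji}$ for all pairs. $\triangle$

## IV. Configuring Vibrational Control for Almost Global Convergence

Assumption 1 holds throughout this section, and norms are taken in the coordinates $(x,y)$.

### A. Imposing patterns without knowing the parameters

We would like to add a strong gradient field to each cluster. The added field must belong to that cluster's space $\mathcal H$, so it cannot have a hyperbolic sink or source at a binary state. The next lemma accommodates this constraint.

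**Lemma 4** (*Steering field*). Let $m\ge2$ and $p\in\mathbb T^m$. There are a smooth function $V$ on $\mathbb T^m$ with finitely many critical points, among them $\pm p$, and a smooth odd field $Y$ such that:

(i) $\operatorname{div}Y=0$ on $\{0,\pi\}^m$;

(ii) $Y=0$ at the critical points of $V$, and $Y\cdot\nabla V<0$ elsewhere;

(iii) $DY(\pm p)=0$, while at every other critical point $DY$ is symmetric and has a positive eigenvalue;

(iv) if $p=0$, then $x\cdot Y(x)<0$ for all small $x\ne0$.

See Appendix D for the construction. Given patterns $p_k\in\mathbb T^{n_k-1}$, apply the lemma to each cluster. Let $Y^\star$ be the field with $x$-components $Y_k(x^{(k)})$ and zero $y$-component. By Lemmas 1 and 2, applied cluster by cluster, $Y^\star$ is free for the edges of the cluster trees and any bounded $\mathcal P$. We call the points $(\pm p_1,\dots,\pm p_r)$, with independent signs, the *targets*.

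Approximation over a finite horizon does not determine long-term behavior. For that we need the following robustness property, proved in Appendix E.

**Lemma 5** (*Robust almost global attraction*). For each $\delta>0$ there is $\varepsilon_0>0$ with the following property. Let $0<\eta\le\varepsilon_0$, and let $F_0,F_1,\dots$ be diffeomorphisms of $\mathbb T^n$ of the form

$$F_l=\mathrm{id}+\eta\,(Y^\star+W_l),\qquad\|W_l\|_1\le\varepsilon_0 .$$

Then, for almost every $\theta_0$, there is a target $c$ such that the sequence $\theta_{l+1}=F_l(\theta_l)$ satisfies $|x_l-c|<\delta$ for all large $l$.

**Theorem 2** (*Almost global pattern assignment*). Let Assumption 1 hold. Fix patterns $p_k\in\mathbb T^{n_k-1}$ and numbers $\delta,\Lambda>0$. There is one vibration on the edges of the cluster trees with the following property. For all parameters with $|\omega_i|,|a_{ij}|\le\Lambda$ and almost every $\theta(0)$, there is a target $c$ such that

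$$|x(t)-c|<\delta\quad\text{for all sufficiently large }t .$$

The proof is in Appendix F. The choice $p_k=0$ gives approximate cluster synchronization even when $\mathcal M$ is not invariant. Choosing equally spaced phases desynchronizes a cluster. For identical frequencies the mirror ambiguity is unavoidable, because (1) then commutes with $\theta\mapsto-\theta$ in a rotating frame.

### B. From local to almost global stabilization

We now turn to exact synchronization, in the setting of [2].

**Theorem 3** (*Local stabilizability is equivalent to almost global stabilizability*). Under Assumptions 1 and 2, the following statements are equivalent:

(i) some vibration on the intra-cluster edges makes $\mathcal M$ exponentially stable;

(ii) some vibration on the intra-cluster edges makes $\mathcal M$ almost globally exponentially stable.

If (i) holds with rate $\lambda$, then (ii) can be achieved with any rate $\lambda'\in(0,\lambda)$.

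Appendix G contains the proof. Under Assumption 1, the local conditions of [2, Th. 1] thus guarantee almost global stabilizability. So do the conditions of [9], since the zero input is a vibration.

**Remark 1** (*Sharpness*). An exceptional set is necessary in Theorem 3. If an exponentially stable $\mathcal M$ attracted every state, compactness would give an iterate of the period map sending $\mathbb T^n$ into a small neighborhood of $\mathcal M$. This is impossible because the map is onto.

Theorem 2 fails for a network of two identical oscillators with $a_{12}=a_{21}>0$. Over one period $T$, every vibration multiplies $\tan(x/2)$ by $e^{-2a_{12}T}$, so no pattern other than synchrony can be assigned. We do not settle whether Theorem 3 extends to two-node clusters. $\triangle$

**Remark 2** (*Waveforms*). The proofs use finitely many strict estimates on solution maps within one period. These persist under small $L^1$ changes of the input on the same edges. Hence the vibrations in Theorems 1–3 can be replaced by Fourier partial sums, that is, by finite sums of sinusoids. We do not claim that the single sinusoid used in [2] suffices. As in [2], instantaneous weights may become negative. $\triangle$

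### C. An example

Take two rings of six oscillators with unit weights, and join corresponding nodes by edges of weight $0.2$. Each ring is a cluster with its own arbitrary natural frequency. Assumptions 1 and 2 hold.

Besides $\mathcal M$, there is an invariant manifold on which the phase advances by $\pi/3$ from node to node in both rings. Along either manifold, the Jacobian is symmetric and preserves the perturbations that sum to zero in each ring. The smallest positive Laplacian eigenvalue of a ring is $1$, and the inter-cluster part of the Jacobian has norm at most $0.4$. The transverse eigenvalues are therefore at most $-0.6$ on $\mathcal M$, and at most $-\cos(\pi/3)+0.4=-0.1$ on the twisted manifold.

Both patterns are thus exponentially stable. A local design criterion is already met by the zero input, although an open set of initial states never synchronizes. Theorem 3 provides a vibration under which almost every state converges to $\mathcal M$. Conversely, Theorem 2 provides one under which both rings are eventually close to equally spaced phases, from almost every state.

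## V. Conclusions

For connected Kuramoto networks of at least three nodes, we have determined which dynamics zero-mean vibrations of the connections can realize. For connected clusters of at least three nodes, competing attractors are no obstacle to vibrational stabilization: whatever can be exponentially stabilized locally by intra-cluster vibrations can be stabilized almost globally. Within the model, this supplies the global step needed by the interpretation of DBS in [2]. Bounds on the amplitudes, and the case of symmetric vibrations $u_{ij}=u_{ji}$, are left open.

## Appendix

### A. Proof of Lemma 1

Elements of $\mathfrak g$ are odd trigonometric fields in $\mathcal X$, and they vanish at binary states. The Jacobian of a bracket at such a state is a commutator of matrices, so its trace is zero. Hence $\mathfrak g'\subset\mathcal H$.

For the converse, let $m=n-1\ge2$. Let $x_1,\dots,x_m$ be the phase differences along the tree, let $x_0$ be the phase of a root, and let $\partial_0,\dots,\partial_m$ be the coordinate fields. All functions below are trigonometric polynomials in $x_1,\dots,x_m$. Let $\mathcal O_\beta$ be the space of odd ones that do not involve $x_\beta$, so that $\mathcal O_0$ contains all odd ones.

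Let $z$ be a phase difference, and let $v,w$ be constant fields with $w(z)=1$. Let $P$ satisfy $w(P)=0$. For $D=(\sin z)\,w$, direct calculation gives

$$[D,Pv]=-v(z)P\cos z\;w,\qquad [D,[D,Pv]]=v(z)\,Pw .\tag{2}$$

*Step 1: $\sin x_\alpha\,\partial_\beta\in\mathfrak g$ for all $\alpha\ge1$ and $\beta\ge0$.* Let $P=\sin x_\alpha$ correspond to the edge $\{i,i'\}$. Then $Pe_i,Pe_{i'}\in\mathfrak g$. Suppose $Pe_j\in\mathfrak g$ and $l\notin\{i,i'\}$ is a tree neighbor of $j$. Equation (2) with $z=\theta_l-\theta_j$, $w=e_l$ and $v=e_j$ gives $Pe_l\in\mathfrak g$. Moving along the tree, we obtain $Pv\in\mathfrak g$ for every constant $v$.

*Step 2: for $P\in\mathcal O_\beta$, we have $P\partial_\beta\in\mathfrak g'$, and also $P\cos x_\beta\,\partial_\beta\in\mathfrak g'$ if $\beta\ge1$.* We first show that $\sin(\kappa\cdot x)\partial_\beta\in\mathfrak g$ whenever $\kappa\in\mathbb Z^m$ does not involve $x_\beta$. We use induction on the size of the support of $\kappa$, for all $\beta$ together. Support of size one follows by recursion on $j\geq1$ from

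$$[\sin x_\alpha\,\partial_\alpha,\ \sin(jx_\alpha)\partial_\beta]=\tfrac j2\big(\sin((j+1)x_\alpha)-\sin((j-1)x_\alpha)\big)\partial_\beta .$$

For larger support, write $\kappa\cdot x=\kappa'\cdot x+jx_\alpha$ with $j\neq0$ and $\kappa'_\alpha=0$, and choose $\gamma$ with $\kappa'_\gamma\ne0$. Then

$$\begin{aligned}
[\sin(\kappa'\cdot x)\partial_\alpha,\ \sin(jx_\alpha)\partial_\beta]&=j\sin(\kappa'\cdot x)\cos(jx_\alpha)\,\partial_\beta,\\
[\sin(jx_\alpha)\partial_\gamma,\ \sin(\kappa'\cdot x)\partial_\beta]&=\kappa'_\gamma\cos(\kappa'\cdot x)\sin(jx_\alpha)\,\partial_\beta .
\end{aligned}$$

The addition formula puts $\sin(\kappa\cdot x)\partial_\beta$ in $\mathfrak g'$ and completes the induction.

For $\beta\ge1$, both claims now follow from (2) with $z=x_\beta$ and $v=w=\partial_\beta$. For $\beta=0$, only $P=\sin(jx_\alpha)$ remains. With $\gamma\notin\{0,\alpha\}$,

$$[P\cos x_\gamma\,\partial_\gamma,\ \sin x_\gamma\,\partial_0]-\tfrac14[P\partial_\gamma,\ \sin(2x_\gamma)\partial_0]=\tfrac12P\partial_0 .$$

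In the remaining steps $\alpha,\beta\ge1$ and $\alpha\ne\beta$. Call an odd function $g$ of one variable *flat* if $g'(0)=g'(\pi)=0$.

*Step 3: $q\,g(x_\beta)\partial_\beta\in\mathfrak g'$ if $g$ is odd and $q$ is even, independent of $x_\beta$, and zero at the binary states.* For $A\in\mathcal O_\alpha$ and $B\in\mathcal O_\beta$,

$$[A\cos x_\alpha\,\partial_\alpha,\ B\partial_\beta]-[A\partial_\alpha,\ B\cos x_\alpha\,\partial_\beta]=AB\sin x_\alpha\,\partial_\beta .\tag{3}$$

This is a form of the compatible-pair identity used in [15]. All four fields on the left are supplied by Step 2.

Modulo the ideal generated by the $\sin x_\alpha$, $\alpha\neq\beta$, the function $q$ is a multilinear polynomial in the $\cos x_\alpha$. This polynomial vanishes on all sign vectors, so it is zero. Thus $q=\sum_{\alpha\ne\beta}B_\alpha\sin x_\alpha$. Taking odd parts of the coefficients, we may assume $B_\alpha\in\mathcal O_\beta$. Now sum (3) with $A=g(x_\beta)$ and $B=B_\alpha$.

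*Step 4: $q\,g(x_\beta)\partial_\beta\in\mathfrak g'$ if $g$ is flat and $q$ is even and independent of $x_\beta$.* Let $R$ be even and independent of $x_\alpha$ and $x_\beta$. For $j=1,2$,

$$[R\sin(jx_\alpha)\partial_\beta,\ g(x_\beta)\partial_\alpha]=Rg'(x_\beta)\sin(jx_\alpha)\,\partial_\alpha-jR\cos(jx_\alpha)g(x_\beta)\,\partial_\beta .$$

The first term on the right is in $\mathfrak g'$ by Step 3, applied in the direction $\alpha$. Hence so is the second. Every admissible $q$ agrees at the binary states with some $R_1\cos x_\alpha+R_2\cos2x_\alpha$, and Step 3 handles the difference.

*Step 5: $P\,b(x_\beta)\partial_\beta\in\mathfrak g'$ if $P\in\mathcal O_\beta$ and $b$ is even.* Step 2 covers $b=1$ and $b=\cos$. For flat $g$, the bracket $[P\partial_\beta,g(x_\beta)\partial_\beta]$ covers $b=g'$. The bracket $[P\cos x_\beta\,\partial_\beta,\sin^3x_\beta\,\partial_\beta]$ covers $b_*=3\sin^2\cos^2+\sin^4$.

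These functions span all even $b$. Indeed, subtract multiples of $1$ and $\cos$ to make $b$ vanish at $0$ and $\pi$, and then a multiple of $b_*$ to remove its mean. The remainder is the derivative of a flat function.

*Step 6: $P\partial_\beta\in\mathfrak g'$ if $P$ is odd and $\partial_\beta P=0$ at the binary states.* Expand $P$ in a Fourier series in $x_\beta$. Step 5 covers the cosine terms. Each $\sin(jx_\beta)$ differs by a flat function from a multiple of $\sin x_\beta$ or $\sin2x_\beta$. After using Step 4, there remains

$$q_1\sin x_\beta+q_2\sin2x_\beta ,$$

with $q_1,q_2$ even and independent of $x_\beta$. The removed terms have zero $\partial_\beta$-derivative at the binary states. Hence $\pm q_1+2q_2=0$ there for both signs, and Step 3 applies to both remaining terms.

*Step 7: conclusion.* Let $Y=\sum_{\beta=0}^mP_\beta\partial_\beta\in\mathcal H$ be trigonometric. At each binary state, its *diagonal* $(\partial_1P_1,\dots,\partial_mP_m)$ has zero sum.

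For $s\in\{0,\pi\}^m$, the even function $I_s=\prod_{\gamma=1}^m\frac12(1+\cos(x_\gamma-s_\gamma))$ equals $1$ at $s$ and $0$ at the other binary states. By Steps 1 and 6,

$$[I_s\sin x_\alpha\,\partial_\beta,\ \sin x_\beta\,\partial_\alpha]\in\mathfrak g' .$$

The diagonal of this field is $\pm(e_\alpha-e_\beta)$ at $s$ and zero at the other binary states. Subtracting a combination of such fields makes all diagonals of $Y$ zero. Steps 2 and 6 then give $Y\in\mathfrak g'$.

Finally, the Fourier partial sums of any $Y\in\mathcal H$ are odd and converge to $Y$ in $C^\infty$. Their finitely many divergence values at binary states tend to zero. A fixed linear right inverse of this finite-rank evaluation map, defined on its image, gives corrections that tend to zero and put the partial sums in $\mathcal H$. This proves density. ∎

### B. Proof of Lemma 2

We use the convergence of Euler's method in the following form.

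**Lemma 6** (*Product formula*). Let $Z_t$, $0\le t\le T$, be piecewise continuous in $t$ and bounded in $C^{\ell+1}$. Let $h=T/N$, and suppose that, uniformly in $l<N$,

$$F_l=\mathrm{id}+\int_{lh}^{(l+1)h}Z_t\,dt+o(h)\quad\text{in }C^\ell .$$

Then the $C^\ell$ distance from $F_{l-1}\circ\dots\circ F_0$ to the flow of $Z_t$ at time $lh$ tends to zero as $N\to\infty$, uniformly in $l\le N$.

*Proof.* The flow and its derivatives up to order $\ell$ solve a locally Lipschitz system of differential equations. By the chain rule, the compositions and their derivatives follow Euler steps for this system, with local error $o(h)$ on bounded sets. The discrete Gronwall inequality gives the claim. ∎

Attainable maps can be composed, and their constants $\rho$ add. A $C^\infty$ limit of $\rho_j$-attainable maps, with $\rho_j\to\rho$, is $\rho$-attainable. Hence the set of free fields is closed. It is clearly invariant under scaling.

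We also have the following criterion.

**(C)** *If $G_h=\mathrm{id}+hY+o(h)$ in every $C^\ell$ as $h\downarrow0$, and $G_h$ is $\rho_h$-attainable with $\rho_h\to0$, then $e^{tY}$ is $t\|Y\|_0$-attainable for all $t>0$.*

To see this, concatenate $N$ sufficiently accurate bursts for $G_h$, with $h=t/N$. By Lemma 6, the solution map after $l$ bursts is $e^{lhY}+o(1)$. Within each burst, the state moves by $o(1)$.

Applying (C) to $e^{\pm hX}\circ e^{\pm hY}$ shows that sums of free fields are free. For brackets, apply it to

$$e^{-\sqrt hY}\circ e^{-\sqrt hX}\circ e^{\sqrt hY}\circ e^{\sqrt hX}=\mathrm{id}+h[X,Y]+O(h^{3/2}),\tag{4}$$

and to the same product with $X$ and $Y$ exchanged.

The pulse $u_{ij}=s/\tau$ on $[0,\tau]$ produces $e^{sX_{ij}}$ in the limit $\tau\to0$, in every $C^\ell$ and uniformly over $\mathcal P$. It moves the state by $O(|s|+\tau)$. If $X$ or $Y$ in (4) is one of the $X_{ij}$, its two pulses have opposite integrals, so the concatenation is still a burst. Thus $[X,Y]$ is free whenever each of $X,Y$ is free or is one of the $X_{ij}$. Induction on bracket length completes the proof. ∎

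### C. Proofs of Lemma 3 and Theorem 1

*Proof of Lemma 3.* The main task is to show that constant fields are free. Use the coordinates of Appendix A and write $\omega=\sum\nu_\beta\partial_\beta$. Some $\nu_\alpha$ with $\alpha\ge1$ is nonzero. After an integer change of $x_1,\dots,x_m$ with determinant $\pm1$, we may assume $\nu_1,\nu_2>0$. Such a change preserves oddness, divergence, and the binary states.

Fix $\beta\in\{0,\dots,m\}$, and choose $\alpha\in\{1,2\}$ with $\alpha\ne\beta$. For a large integer $j$, put $\xi=jx_\alpha$ and $\tau=2\pi/(j\nu_\alpha)$. Applying the input $u=-a$ for time $t$ produces exactly the translation $R_t$ by $t\omega$. We will restore the zero mean at the end.

Let $H$ be smooth, even, $2\pi$-periodic, and of zero mean. For odd $N$ and $0\le l<N$, let $S_l$ be the map that adds

$$\frac1N\Big(H\big(\xi-\tfrac{2\pi l}N\big)-H\big(\xi+\tfrac{2\pi l}N\big)\Big)$$

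to $x_\beta$. This expression is odd in $\xi$. So $S_l$ is the time-one flow of a field in $\mathcal H$, and it is $O(\|H\|_0/N)$-attainable. Define

$$B_N(H)=R_{\tau/N}\circ S_{N-1}\circ\dots\circ R_{\tau/N}\circ S_0 .$$

Each $R_{\tau/N}$ advances $\xi$ by $2\pi/N$. Therefore $B_N(H)$ acts as $R_\tau$ and also adds to $x_\beta$ the amount

$$H(\xi)-\frac1N\sum_{l=0}^{N-1}H\big(\xi+\tfrac{4\pi l}N\big).\tag{5}$$

Since $N$ is odd, the second term is a Riemann sum for the mean of $H$. Thus (5) tends to $H(\xi)$ in $C^\infty$ as $N\to\infty$.

To obtain a nonzero mean, let $\chi$ be the time-one flow of $\dot\xi=\sin^3\xi$ on $\mathbb R$. It is odd, and $\cos\chi(\xi)<\cos\xi$ for $\xi\notin\pi\mathbb Z$. Hence $\cos\circ\chi$ has a mean $\mu<0$. Let $\varphi$ be the map $x_\alpha\mapsto\chi(jx_\alpha)/j$. It is the time-one flow of $j^{-1}\sin^3(jx_\alpha)\partial_\alpha\in\mathcal H$, so $\varphi^{\pm1}$ are $O(1/j)$-attainable. It also commutes with $R_\tau$.

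Given $c\in\mathbb R$, set $H_1=(c/\mu)\cos$ and $H_2=c-H_1\circ\chi$. Both functions are even and have zero mean. Since $H_1\circ\chi+H_2=c$,

$$B_N(H_2)\circ\varphi^{-1}\circ B_N(H_1)\circ\varphi\ \longrightarrow\ R_{2\tau}\circ e^{c\partial_\beta}\qquad(N\to\infty).$$

Implement the maps $S_l$ and $\varphi^{\pm1}$ by bursts. The entire input then has integral $-2\tau a$. Append a short pulse with integral $2\tau a$, which approximately produces $e^{2\tau f_0}$. The result is a burst.

Choose first $j$ large, then $N$ large, and then all accuracies small. The duration tends to zero, and the final map tends to $e^{c\partial_\beta}$ in any given $C^\ell$. The state moves by at most $C|c|+o(1)$, where $C$ is independent of $c,j,N$. Thus $e^{c\partial_\beta}$ is $C|c|$-attainable. By (C), $\partial_\beta$ is free.

Finally, let $\kappa\in\mathbb Z^m\setminus\{0\}$, and let $v,w$ be constant fields with $w(\kappa\cdot x)=1$. The field

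$$Y=\big(\sin(\kappa\cdot x)-\tfrac13\sin(3\kappa\cdot x)\big)v$$

lies in $\mathcal H$, and $9Y+[w,[w,Y]]=8\sin(\kappa\cdot x)v$. One more bracket with $w$ gives $\cos(\kappa\cdot x)v$. So all trigonometric fields in $\mathcal X$ are free, and the lemma follows by closure. ∎

*Proof of Theorem 1.* Let $Y$ be free. On $[0,h]$, apply a burst for $e^{hY}$ with accuracy $h^2$, followed by the zero input. Uniformly over $\mathcal P$,

$$\Phi_h=\mathrm{id}+h(f+Y)+O(h^2)\ \text{ in }C^\ell,\qquad\sup_{t\le h}\|\Phi_t-\mathrm{id}\|_0=O(h).\tag{6}$$

Repeat this input with $h=T/N$. Lemma 6 shows that $f+Y$ is realizable. Together with Lemmas 1–3, this proves all the sufficiency statements.

Every $\Phi_t$ commutes with common rotations, so every realizable $Z$ lies in $\mathcal X$. Suppose now that the frequencies are equal. Then $\Phi_t-t\omega$ is the flow of an odd time-dependent field in $\mathcal X$. It commutes with $\theta\mapsto-\theta$ and fixes each binary state $s$. By Liouville's formula and the zero-mean condition,

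$$\det D\Phi_T(s)=\exp\big(T\operatorname{div}f(s)\big).$$

If $Z$ is realizable, these properties pass to $e^{T(Z-\omega)}$ for every $T>0$. Differentiating at $T=0$ shows that $Z-\omega$ is odd and $\operatorname{div}Z(s)=\operatorname{div}f(s)$. Hence $Z-f\in\mathcal H$. ∎

### D. Proof of Lemma 4

We first construct an even Morse function $V\ge0$ with three properties: its only local minima are $\pm p$, it vanishes there, and it has no local maximum in $\{0,\pi\}^m$.

For $p=0$, take

$$V=3-\cos x_1-\cos x_2-\cos(x_1-x_2)+\sum_{\alpha\ge3}(1-\cos x_\alpha).$$

In $(x_1,x_2)$, the critical points are the minimum $0$, saddles at the three other binary points, and maxima at $\pm(2\pi/3,-2\pi/3)$. All are nondegenerate. For any other binary $p$, translate this function by $p$.

For nonbinary $p$, start from

$$1+\sin x_1\sin x_2+\sum_{\alpha\ge3}(1-\cos x_\alpha).$$

This is a Morse function with saddles at all binary points. Its only local minima are $\pm(\pi/2,-\pi/2,0,\dots,0)$. Since $m\ge2$, the quotient $(\mathbb T^m\setminus\{0,\pi\}^m)/\pm$ is a connected manifold. A compactly supported isotopy of it moves the class of $p$ to the class of these minima. Lift the isotopy and extend it by the identity at the binary points. Composing the function with the resulting odd diffeomorphism gives $V$.

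Every binary point is critical, because $V$ is even. At a binary point other than $\pm p$, the Hessian $H$ is indefinite. Let $\Pi_\pm$ be its positive and negative spectral projections, of ranks $d_\pm\ge1$, and let $|H|=(H^2)^{1/2}$. At this point prescribe

$$S=|H|^{-1}\big(\Pi_+/d_++\Pi_-/d_-\big),$$

so that $SH=\Pi_+/d_+-\Pi_-/d_-$ is symmetric and traceless. With even bump functions, extend $S$ to a smooth even field of positive definite matrices that equals the identity near all other critical points.

Set $Y=-V\,S\,\nabla V$. This field is odd and satisfies (ii). At a critical point, $DY=-VSH$, which gives (i) and (iii). If $p=0$, then $x\cdot Y=-V\,x\cdot\nabla V<0$ for small $x\neq0$, which is (iv). ∎

### E. Proof of Lemma 5

Let $V=\sum_kV_k(x^{(k)})$. It has finitely many critical points, and $Y^\star\cdot\nabla V<0$ elsewhere. At a critical point $c$ that is not a target, the $n\times n$ matrix $A_c=DY^\star$ is symmetric and has a positive eigenvalue. Let $\mu_c$ be its smallest positive eigenvalue.

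Choose $\rho<\min\{\delta,1\}$ so that the balls $B(c,2\rho)$ around the critical points are disjoint, and so that $\|DY^\star-A_c\|\le\mu_c/8$ on $B(c,\rho)$ whenever $c$ is not a target.

*Step 1: every sequence $x_l$ eventually stays in one ball $B(c,\rho)$.* Let $d(\sigma)>0$ be the minimum of $-Y^\star\cdot\nabla V$ outside the balls $B(c,\sigma)$. Put

$$b=\|Y^\star\|_0+1,\qquad \Delta=\frac{\rho\,d(\rho/2)}{8b}.$$

Choose $\sigma<\rho/4$ so that $|V-V(c)|<\Delta/2$ on every $B(c,2\sigma)$. For small $\varepsilon_0$, every step has length at most $\eta b\le\sigma$. By Taylor's formula, we may also assume that each step starting outside the $\sigma$-balls lowers $V$ by at least $\frac\eta2|Y^\star\cdot\nabla V|$. Since $V$ is bounded, the sequence visits the $\sigma$-balls infinitely often.

Consider two consecutive visits, to $B(c,\sigma)$ and then to $B(c',\sigma)$. If the sequence stays in $B(c,\rho)$ throughout, then $c'=c$. Otherwise, at least $\rho/(4\eta b)$ steps start in the shell $\rho/2\le|x-c|<\rho$, and together they lower $V$ by at least $\Delta$. The first step ends in $B(c,2\sigma)$, and all the later steps lower $V$. Hence $V(c')<V(c)$. There are finitely many critical values, so this second case occurs finitely often.

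*Step 2: the sequences that stay near a non-target point form a null set.* We use the usual cone argument behind saddle avoidance (compare [16]). Let $c$ be a critical point that is not a target, and write $A=A_c$ and $\mu=\mu_c$. Require $\varepsilon_0\le\mu/8$ and $\varepsilon_0\|A\|\le1$. Let $E_+$ be the span of the eigenvectors of $A$ with positive eigenvalues. It lies in the $x$-directions. Write $\zeta=\zeta^++\zeta^-$ for the splitting $E_+\oplus E_+^\perp$.

Suppose two sequences, lifted to $\mathbb R^n$, stay in the convex set $B(c,\rho)\times\mathbb R^r$ for all $l\ge l_0$. By the mean value formula, their difference satisfies

$$\zeta_{l+1}=(I+\eta A+\eta E_l)\zeta_l,\qquad\|E_l\|\le\mu/4 .$$

If $|\zeta_l^-|\le|\zeta_l^+|$, then $|E_l\zeta_l|\le\frac\mu2|\zeta_l^+|$, and consequently

$$|\zeta_{l+1}^-|\le\big(1+\tfrac{\eta\mu}2\big)|\zeta_l^+|\le|\zeta_{l+1}^+| .$$

If $\zeta_{l_0}$ were a nonzero vector in $E_+$, then $|\zeta_l^+|$ would grow without bound. This contradicts $|\zeta_l^+|\le2\rho$.

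Consider the Borel set of states at step $l_0$ whose iterates all stay in $B(c,\rho)\times\mathbb R^r$. It meets each line parallel to a fixed nonzero vector of $E_+$ at most once, so it is null by Fubini's theorem. Its preimage under the diffeomorphism $F_{l_0-1}\circ\dots\circ F_0$ is also null. A countable union over $c$ and $l_0$, together with Step 1, proves the lemma. ∎

### F. Proof of Theorem 2

Let $\mathcal P$ be the set of parameters bounded by $\Lambda$, and let $L$ bound $\|f\|_1$ on $\mathcal P$. Take $\varepsilon_0$ from Lemma 5 for $\delta/2$, and choose $K>(L+1)/\varepsilon_0$.

The field $KY^\star$ is free. Use the $h$-periodic vibration in (6) with $Y=KY^\star$. For small $h$, and uniformly over $\mathcal P$,

$$\Phi_h=\mathrm{id}+hK(Y^\star+W),\qquad\|W\|_1\le\frac{L+1}K<\varepsilon_0,\qquad hK<\varepsilon_0 .$$

Lemma 5 gives the conclusion, with $\delta/2$, at the times $lh$. Between these times the state moves by $O(h)$, which is less than $\delta/2$ for small $h$. ∎

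### G. Proof of Theorem 3

Clearly (ii) implies (i). Suppose the vibration $v$ achieves (i) with constants $c,\lambda$, and fix $\lambda'\in(0,\lambda)$. We will run $v$ together with the steering field, and end each period with a short phase of steering alone.

*Choice of constants.* Choose a multiple $T$ of the period of $v$, and numbers $q_1,q_2$, such that

$$ce^{-\lambda T}<q_1<q_2<e^{-\lambda'T}.$$

Write $f_t=f+\sum v_{ij}(t)X_{ij}$ and $L=\sup_t\|f_t\|_1$.

Construct $Y^\star$ with all $p_k=0$. By Lemma 4(iv), there is $\delta>0$ such that the flow of $Y^\star$ strictly decreases $|x|$ on $0<|x|\le\delta$. Take $\varepsilon_0$ from Lemma 5 for this $\delta$, and fix $K>(L+1)/\varepsilon_0$.

Let $P_0$ and $P_K$ be the time-$T$ maps of $f_t$ and $f_t+KY^\star$. Both $Y^\star$ and $DY^\star$ vanish on the invariant manifold $\mathcal M$. Hence $P_0$ and $P_K$ agree to first order along $\mathcal M$, and there is $\rho_1\in(0,\delta)$ such that

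$$|x(P_K\theta)|\le q_1|x(\theta)|\quad\text{whenever }|x(\theta)|\le\rho_1 .\tag{7}$$

Next choose an integer $J$ so large that $e^{JTKY^\star}$ maps $\{|x|\le\delta\}$ into $\{|x|\le\rho_1/2\}$. This map does not increase $|x|$ on $\{|x|\le\delta\}$. Therefore $Q=e^{JTKY^\star}\circ P_K$ also satisfies (7).

*The vibration.* Let $h=T/N$. Fix a burst on the cluster trees for $e^{hKY^\star}$, with accuracy $h^2$ in $C^1$. One period of the new input has two phases:

1. For $l=0,\dots,N-1$, apply the piece $v|_{[lh,(l+1)h]}$ and then the burst.
2. Apply the burst $JN$ more times.

This input has zero mean and uses only intra-cluster edges. Its period $T'$ satisfies $T\le T'\le T+(J+1)Th$.

In $C^1$, the step maps in the two phases are respectively

$$\mathrm{id}+\int_{lh}^{(l+1)h}(f_t+KY^\star)\,dt+O(h^2)\qquad\text{and}\qquad\mathrm{id}+hKY^\star+O(h^2).\tag{8}$$

By Lemma 6, the map of the second phase tends to $e^{JTKY^\star}$, and the period map $F$ tends to $Q$, in $C^1$ as $N\to\infty$.

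*Local stability.* Both $F$ and $Q$ preserve $\mathcal M$, so their $x$-components vanish on it. Their $C^1$ closeness then gives

$$|x(F\theta)-x(Q\theta)|\le o(1)\,|x(\theta)| .$$

For large $N$, it follows that $|x(F\theta)|\le q_2|x(\theta)|$ on $\{|x|\le\rho_1\}$, and also that $q_2<e^{-\lambda'T'}$. Within one period, $|x|$ grows by at most a constant factor, by invariance of $\mathcal M$ and Gronwall's inequality. Thus $\mathcal M$ is exponentially stable with rate $\lambda'$. It attracts every trajectory that starts a period in $\{|x|\le\rho_1\}$.

*Almost global attraction.* For large $N$, all the maps in (8) satisfy the hypotheses of Lemma 5 with $\eta=hK$. The only target is $0$. So almost every trajectory has $|x|<\delta$ at all sufficiently late steps, and in particular at the start of some second phase.

For large $N$, the second phase maps $\{|x|\le\delta\}$ into $\{|x|<\rho_1\}$. The trajectory therefore starts the next period in this set and converges to $\mathcal M$. ∎
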